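\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{result}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}

\newcommand{\card}[1]{\left\vert #1 \right\vert}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\ch}{\mathsf{ch}}
\newcommand{\nr}{\mathsf{nr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
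\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Calibration for the Few:\\ Multicalibration Without a Minimum Group Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multicalibration promises accurate predictions on every subpopulation in a rich collection, provided that the subpopulations are large. Protecting a group that makes up a $\gamma$ fraction of the population takes $\Omega(1/\gamma)$ random samples, so the guarantee is most expensive for the minorities that are easiest to overlook.

We remove the size condition for a learner who knows the population and may choose whose outcomes to collect. For \emph{every} population and \emph{every} collection of groups, we characterize the number of labels that multicalibration requires. It is the number of bits needed to record, approximately, the mean outcomes of all the groups. The characterization holds up to an exponent $1+\delta$, a constant-factor change in the accuracy, and factors that depend only on $\delta$ and the accuracy. Nothing is lost in the size of the smallest group, the size of the population, or the number of groups. The upper bound uses a non-adaptive survey and a deterministic predictor, and the exponent cannot be lowered to $1$.

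In the worst case over populations, the cost is governed by the length $h$ of the longest chain of unions of groups: $\tilde O(h/\alpha^3)$ labels give calibration error $\alpha$ on all groups, however small, and this is tight up to logarithmic factors.
\end{abstract}

\section{Introduction}

The people whom a predictor serves worst are often those who are rare in its training data. Suppose a health system wants to predict the probability of an adverse reaction to a drug. It has records for millions of patients, but establishing whether a reaction occurred takes a costly follow-up. A few thousand patients carry a certain genetic variant. A few hundred take a certain combination of other drugs. There are many such groups, and they overlap. A predictor can be badly wrong on each of them and still look excellent on any random sample that the health system can afford.

H\'ebert-Johnson, Kim, Reingold and Rothblum \cite{HKRR} introduced \emph{multicalibration} to prevent this kind of neglect. Given a collection $\C$ of groups, they ask for a predictor that is calibrated on each $S\in\C$. They show that such a predictor can be learned from few samples and computed by a small circuit. Both results assume that each group contains at least a $\gamma$ fraction of the population, and both bounds grow at least linearly in $1/\gamma$.

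With random samples, the factor $1/\gamma$ is unavoidable, because a smaller sample is likely to miss a group entirely. However, the model of \cite{HKRR} treats features as cheap and only outcomes as expensive. A learner in that position can decide whom to follow up. For a few disjoint groups, stratified sampling tells the learner what to do. For exponentially many overlapping groups of very different sizes, it is not clear whom to ask or how many labels are needed. This paper answers both questions.

\subsection{Overview of our contributions}

There is one obvious obstacle to learning from few labels. A multicalibrated predictor reveals the approximate mean outcome of every group, and each label carries one bit. So the learner needs at least as many labels as there are bits in a record of these means. We call this number of bits the \emph{capacity} of the collection on the given population.

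Our main result is that this is essentially the only obstacle. Every collection on every population has a survey, of size almost linear in the capacity, whose outcomes suffice to calibrate all the groups at once. We then compute the worst case over populations. For collections such as shallow decision trees, the cost does not depend on the sizes of the groups at all.

\paragraph{Organization.} Section~\ref{sec:small} describes the setting and Section~\ref{sec:results} states the results. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:techniques} outlines the proofs.

\subsection{Multicalibration and small groups}\label{sec:small}

\paragraph{High-level setting.} A population is a known distribution $\D$ on a set $\X$ of $N$ individuals. Individual $i$ has an unknown probability $p_i^*$ of a positive outcome. A predictor is $\alpha$-multicalibrated if its calibration error \emph{conditioned on $S$} is at most $\alpha$ for every $S\in\C$. We write $\sQ(\alpha)$ for the number of labels needed to find such a predictor. The learner may choose each individual after seeing the earlier labels. A \emph{survey} is a learner that makes all its choices in advance.

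\paragraph{Two natural strategies.} The first strategy is to sample from each group separately. Its cost is proportional to $\card{\C}$, which is too large for a rich collection. The second is to oversample each individual in inverse proportion to the mass of the smallest group containing them, and then take a union bound. It pays the \emph{product} of two quantities: the effective number of disjoint minorities, and the complexity $\log\card{\C}$ of the collection. If $\C$ consists of all unions of $m$ basic groups, these strategies give bounds of about $2^m$ and $m^2$. We will see that about $m$ labels suffice.

\paragraph{Capacity.} Call two vectors $p,p'\in[0,1]^\X$ \emph{$\eps$-distinguishable} if their means on some $S\in\C$ differ by more than $\eps$. The capacity $\sB(\eps)$ is the binary logarithm of the largest number of pairwise $\eps$-distinguishable vectors. It depends only on $\C$ and $\D$. Its definition involves neither calibration nor sampling.

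\subsection{Our Results}\label{sec:results}

Our first theorem holds for each instance separately.

\begin{result}\label{res:main}
There is an absolute constant $c>0$ such that for every population $\D$, every collection $\C$, and all $\alpha,\delta\in(0,1/2)$,
$$\sB(2\alpha)-1\;\le\;\sQ(\alpha)\;\le\;\big(1+\sB(c\delta^2\alpha)\big)^{1+\delta}\cdot(\alpha\delta)^{-O(1)}.$$
The upper bound is attained by a survey that outputs a deterministic predictor and runs in time polynomial in $N$, $\card{\C}$, $1/\alpha$ and $1/\delta$.
\end{result}

The lower bound holds even for adaptive learners that only estimate the group means. So, up to the slack in the theorem, adaptivity does not help, and calibrating all groups costs no more than estimating their means. The theorem is also a form of Occam's razor. If one family of predictors with $b$-bit descriptions contains a sufficiently accurate member for every $p^*$, then about $b^{1+\delta}$ labels suffice to learn.

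We prove the theorem with the groups replaced by an arbitrary finite family of distributions on $\X$. It therefore also gives the cost of calibrating on a family of shifted populations, with no bound on their density ratios.

The exponent $1+\delta$ is not an artifact of the proof.

\begin{result}\label{res:gap}
For every $\eps\in(0,1/2)$ there is a sequence of populations and collections with $\sB(\eps)\to\infty$ and $\sQ(1/4)\ge \sB(\eps)^{1+\eps/14}$.
\end{result}

Next we ask which collections can be protected on \emph{every} population. The \emph{chain length} $\ch(\C)$ is the length of the longest sequence of groups in which each group has a member outside all earlier ones. The \emph{non-redundancy} $\nr(\C)$ is the largest number of groups such that each has a member outside all the others.

\begin{result}\label{res:chain}
Let $h=\ch(\C)$. On every population, a survey of $\tilde O(h/\alpha^3)$ labels yields a predictor that is $\alpha$-multicalibrated on all groups of positive mass. For every $\C$ there is a population with $\sQ(1/4)\ge h-1$. Moreover, for small $\alpha$ and every $h$ above a constant multiple of $\log^4(1/\alpha)$, some collection of at most $h$ groups requires $\Omega\big(h/(\alpha^3\log^7(1/\alpha))\big)$ labels.
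\end{result}

Here and below, $\tilde O$ hides only logarithms of its argument. All $2^m$ unions of $m$ groups have chain length at most $m$. All decision trees of depth $k$ on $d$ binary attributes have chain length at most $\sum_{j\le k}\binom dj$, because the indicators in a chain are linearly independent polynomials of degree at most $k$.

For a general collection, the price of small groups falls into one of three regimes.

\begin{result}\label{res:tri}
Fix $\alpha\le 1/4$ and a collection $\C$ on a possibly infinite universe. Consider the number of labels needed to protect all groups of mass at least $\gamma$, in the worst case over finitely supported populations. As $\gamma\to0$, this number is
\begin{enumerate}[(i)]
\item bounded, if $\ch(\C)<\infty$;
\item $\tilde\Theta(\log(1/\gamma))$, if $\ch(\C)=\infty$ and $\nr(\C)<\infty$;
\item $\Omega(1/\gamma)$, if $\nr(\C)=\infty$.
\end{enumerate}
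\end{result}

Finally, the same parameters replace $1/\gamma$ in the bound of \cite{HKRR} on the complexity of a multicalibrated predictor.

\begin{result}\label{res:ckt}
Let $d=\min\set{\ch(\C),\ \nr(\C)\cdot(1+\log_2(1/\gamma))}$. For every population and every $p^*$, some predictor is $\alpha$-multicalibrated on all groups of mass at least $\gamma$ and is computed by a straight-line program with $O(d/\alpha^2)$ membership tests and $O(d/\alpha^3)$ arithmetic operations and comparisons.
\end{result}

Our learner must know the population and be able to choose its labels, and its running time is polynomial in $\card{\C}$ rather than in $\log\card{\C}$. We have not optimized the powers of $\alpha$ and $\delta$ in Theorem~\ref{res:main}.

\subsection{Related work}\label{sec:related}

\paragraph{Sample complexity of multicalibration}
The algorithm of \cite{HKRR} uses about $\log\card{\C}/\alpha^{11/2}\gamma^{3/2}$ random samples. Collina, Lu, Noarov and Roth \cite{CLNR} showed that the minimax rate is $\tilde\Theta(\alpha^{-3})$ for polynomially many groups, and Noarov and Roth \cite{NR} attained it with deterministic predictors. Those two works weight the error on a group by its mass, so they place no constraint on groups of mass below $\alpha$. We use several ideas from this line of work. Our learner follows the online-to-batch approach of \cite{GJNPR}, with the two-point forecasting rule of Foster \cite{Foster}. We make its output deterministic with the confidence intervals of \cite{NR}. Our $\alpha^{-3}$ lower bound places many copies of the construction of \cite{CLNR} side by side.

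\paragraph{Metric entropy}
The closest earlier characterization is by Hu, Peale and Reingold \cite{HPR}. They show that metric entropy governs the number of random samples needed to match the expectations of a class of bounded tests. Applied to a group of mass $\gamma$, their bounds need accuracy $\alpha\gamma$ and lose powers of $\gamma$. Our Lemma~\ref{lem:dual} is an entropic version of the duality arguments in \cite{BPST,HPR}.

\paragraph{Choosing whom to sample}
In collaborative and multi-distribution learning \cite{BHPQ,HJZ}, the learner draws from several distributions on demand, at a cost that is at least linear in their number. Multicalibration was connected to shifted populations in \cite{KKGKR}. The second strategy of Section~\ref{sec:small} is sensitivity sampling \cite{LS}. Non-redundancy is a one-sided form of the star number, which governs the worst case of active classification \cite{HY}.

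\paragraph{Sparsification}
The closest work in technique concerns sparsifiers for cuts \cite{BK}, linear codes \cite{KPS} and general set systems \cite{BG}. Brakensiek and Guruswami \cite{BG} show that non-redundancy and chain length determine the worst-case size of a sparsifier, up to factors polylogarithmic in $N$. They bound the number of small sets that remain after deleting a few points, using a minimax argument and Gilmer's entropy method for unions \cite{Gilmer}. We borrow this outline, and we expect that their bound could be used to prove Theorem~\ref{res:chain} with extra factors of $\log N$. Their argument counts sets exactly. Theorem~\ref{res:main} needs an argument that works from \emph{approximate} descriptions of unions, where the approximation error may be far larger than a single group. Lemma~\ref{lem:describe} supplies it.

\subsection{Our Techniques}\label{sec:techniques}

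\paragraph{Rare groups have short descriptions}
Suppose a group occupies a $1/k$ fraction of a survey of size $n$. It receives $n/k$ labels, so we can afford a union bound over about $e^{n/k}$ such groups. To make $n$ comparable to the capacity $B$, we must describe such a group in about $B/k$ bits.

Draw $k$ groups independently from a distribution that spreads them out. Their union has an approximate description of about $B$ bits. By independence, this description carries about $B/k$ bits of information on the first group. It does not identify that group, which is hidden among $k-1$ others and the approximation error. So we keep the first group, redraw the others a logarithmic number of times, and take a pointwise median of the descriptions. The other groups disappear. Most of the approximation error disappears too, since by Bessel's inequality only a $1/k$ share of it can be tied to the first group.

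\paragraph{Designing the survey}
A distribution on groups may instead be concentrated on a small part of the population. A minimax argument isolates one such part and gives \emph{every} group a short description outside it. We then repeat the argument inside that part, which we sample at a higher rate. The number of rounds depends on the capacity and not on $\gamma$ or $N$. Finally, we calibrate by exponential weights, using the descriptions as a prior.

\paragraph{Organization of the paper}
Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:learn} constructs the survey and the learner. Section~\ref{sec:capacity} relates their cost to the capacity and proves Theorems~\ref{res:main} and~\ref{res:gap}. Section~\ref{sec:worst} proves Theorems~\ref{res:chain}, \ref{res:tri} and~\ref{res:ckt}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Predictors and targets}
The universe $\X$ is finite, and a predictor is a vector $x\in[0,1]^\X$. A \emph{target} is a nonnegative vector $P\in\R^\X$ with $\norm{P}_1\le1$. We write $P(g)=\sum_iP(i)g(i)$ for a function $g$, and $P(A)=P(\one_A)$ for a set $A$. Products, quotients, maxima and inequalities of vectors are pointwise, and $z_+=\max\set{z,0}$. Throughout, $\cP$ is a finite family of targets. A population $\D$ and a collection $\C$ give the family of conditional distributions $\D_S=\D\one_S/\D(S)$, for $S\in\C$ with $\D(S)>0$.

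\subsection{Multicalibration}

\begin{definition}[Multicalibration]
The \emph{calibration error} of $x$ on a target $P$ is
$$\err_P(x)=\sum_v\Big\vert\sum_{i:x_i=v}P(i)(p_i^*-v)\Big\vert=\max_{\sigma:[0,1]\to\set{\pm1}}\ \sum_iP(i)\,\sigma(x_i)(p_i^*-x_i).$$
The predictor is \emph{$\alpha$-multicalibrated} on $\cP$ if $\err_P(x)\le\alpha$ for all $P\in\cP$.
\end{definition}

The definition in \cite{HKRR} asks for bias at most $\alpha$ at every predicted value, after discarding an $\alpha$ fraction of $S$. That condition implies $\err_{\D_S}(x)\le2\alpha$, and by Markov's inequality it follows from $\err_{\D_S}(x)\le\alpha^2$. We will use two immediate facts:
\begin{equation}\label{eq:facts}
\card{P(x-p^*)}\le\err_P(x),\qquad \card{\err_P(x)-\err_{P'}(x)}\le\norm{P-P'}_1 .
\end{equation}

\subsection{Learning model}

The learner knows $\cP$. A \emph{label} for $i$ is an independent Bernoulli variable with mean $p_i^*$. The same $i$ may be labeled several times, so it is best to think of $i$ as a feature profile shared by several people. The \emph{label complexity} $\sQ(\alpha)$ is the least number of labels with which some randomized adaptive learner outputs an $\alpha$-multicalibrated predictor with probability at least $2/3$, for every $p^*$.

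\subsection{Capacity and coalitions}

\begin{definition}[Capacity]
Let $\norm{g}_\cP=\max_{P\in\cP}\card{P(g)}$. The \emph{capacity} $\sB(\eps)$ is the binary logarithm of the largest size of a subset of $[0,1]^\X$ whose pairwise $\norm{\cdot}_\cP$-distances exceed $\eps$.
\end{definition}

Our learner is analyzed in terms of two auxiliary parameters.

\begin{definition}[Envelope and coalition entropy]\label{def:coalition}
The \emph{envelope} of $\cP$ is $\norm{\max_{P\in\cP}P}_1$. The \emph{coalition entropy} $\sH(\eta)$ is the least $H$ with the following property. For every $k\ge1$ there is a list of at most $e^H$ vectors such that, for all $P_1,\dots,P_k\in\cP$, some $Z$ on the list and some $U\in\R^\X$ satisfy
$$\max_lP_l\le U\le\sum_lP_l\qquad\text{and}\qquad\norm{Z-U}_1\le\eta k .$$
\end{definition}

We will take $U$ to be the sum in Section~\ref{sec:capacity} and the maximum in Section~\ref{sec:worst}.

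\paragraph{Tools}
Mutual information $I$ and relative entropy $\KL$ are measured in nats. Besides the inequalities of Chernoff, Hoeffding and Fano, we use three known results.
\begin{itemize}
\item (Donsker--Varadhan.) For distributions $\rho,\Pi$ on a finite set and any function $F$, we have $\E_\rho F\le\KL(\rho\|\Pi)+\ln\E_\Pi e^F$.
\item (Massart.) For a finite set $V\subseteq[-1,1]^k$ and independent uniform signs $\sigma_l$, we have $\E\max_{v\in V}\sum_l\sigma_lv_l\le\sqrt{2k\ln\card V}$.
\item (Haussler \cite{Haussler}.) Suppose a family of sets has VC dimension at most $d$, and all pairwise symmetric differences have measure at least $\zeta$ under some probability measure. Then the family has at most $e(d+1)(2e/\zeta)^d$ members.
\end{itemize}

\section{Learning multicalibrated predictors from a survey}\label{sec:learn}

This section proves the following theorem, from which all our upper bounds on labels follow.

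\begin{theorem}\label{thm:survey}
Let $\alpha\in(0,1/4]$, and let $\cP$ have envelope at most $\theta$, where $\theta\ge1$. Let $K\ge2$ and $L$ be integers with $K^L\ge\theta/\alpha$, and let $H\ge\max\set{1,\sH(\alpha/L^2)}$. Let $r$ be the least odd integer that is at least $8\ln(\theta L^2/\alpha)$, and put
$$n=\left\lceil K^2L^4r\,(H+\theta)/\alpha^3\right\rceil .$$
There is a survey of $O(n\log n)$ labels that, with probability at least $4/5$, outputs a deterministic predictor that is $C_0\alpha$-multicalibrated on $\cP$. Here $C_0\ge1$ is an absolute constant.
\end{theorem}

We fix these parameters for the rest of the section and set
$$\eps=\alpha/L,\qquad\eta=\alpha/L^2,\qquad J=8K^2rH/\eps .$$
We will cut densities into $L$ layers. Let $m_0=0$, and let $m_j=8K^j/\eps$ for $j\ge1$. For $0\le j<L$, define
$$\Gamma_j(z)=\min\set{(z-m_j)_+,\ m_{j+1}-m_j},\qquad t_j=\min\set{m_{j+1},\theta}.$$
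Each $\Gamma_j$ is $1$-Lipschitz. Since $m_L\ge\theta$, every $z\in[0,\theta]$ satisfies $z=\sum_j\Gamma_j(z)$ and $\Gamma_j(z)\le t_j$.

Call a pair $(\nu,\omega)$ \emph{admissible} if $\nu$ is a probability distribution on $\X$, $\omega\in[0,1]^\X$, and $\omega P\le\theta\nu$ for all $P\in\cP$. For such a pair, put $\norm{g}_\nu=\nu(\card g)$ and $f_P=\omega P/\nu$, where quotients are $0$ outside the support of $\nu$. Then $0\le f_P\le\theta$ and $\nu(f_P)\le1$.

\subsection{Describing a random target}

The key lemma says that a layer of height $t_j$ can be described using about $J/t_j$ nats, provided the targets are spread out.

\begin{lemma}\label{lem:describe}
Let $(\nu,\omega)$ be admissible, and let $\pi$ be a distribution on $\cP$ with $\E_{P\sim\pi}f_P(i)\le K$ for all $i$. For each $0\le j<L$ there is a coupling $(P,P_j')$ of $\pi$ with itself such that
$$t_j\,I(P;P'_j)\le J\quad\text{for all }j,\qquad\text{and}\qquad\sum_j\E\norm{\Gamma_j(f_P)-\Gamma_j(f_{P'_j})}_\nu\le530\eps .$$
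\end{lemma}

\begin{proof}
For each $j$ we construct a random message $W_j$ about $P\sim\pi$, and a function $g_j$ determined by $W_j$, such that
\begin{equation}\label{eq:message}
t_j\,I(P;W_j)\le J\qquad\text{and}\qquad\sum_j\E\norm{g_j-\Gamma_j(f_P)}_\nu\le265\eps .
\end{equation}
This suffices. Draw $P_j'$ from the conditional law of $P$ given $W_j$. Then $I(P;P_j')\le I(P;W_j)$ by data processing. The pair $(P_j',W_j)$ has the same law as $(P,W_j)$, so the triangle inequality costs a factor of two.

Multiplying the vectors of Definition~\ref{def:coalition} by $\omega/\nu$, we can assign to each tuple $(P_1,\dots,P_k)$ functions $Z$ and $U$ such that
$$\max_lf_{P_l}\le U\le\sum_lf_{P_l},\qquad\norm{Z-U}_\nu\le\eta k,$$
and $Z$ takes at most $e^H$ values. We choose the assignment so that it does not depend on the order of the tuple.

For $j=0$, take $k=1$, $W_0=Z$ and $g_0=\Gamma_0(Z)$. Here $U=f_P$, so the error is at most $\eta$. Also $t_0I(P;W_0)\le m_1H\le J$.

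\medskip\noindent\emph{The message.} Now fix $j\ge1$. Put $k=K^{j-1}$ and $\Delta=\eps m_j=8Kk$. Draw $P=P_1,P_2,\dots,P_k$ independently from $\pi$, and form $Z$ and $U$. By symmetry and independence,
$$k\,I(P;Z)=\sum_lI(P_l;Z)\le I(P_1,\dots,P_k;Z)\le H .$$
Let $W_j$ consist of $r$ copies of $Z$, obtained by keeping $P$ and redrawing $P_2,\dots,P_k$. The copies are independent given $P$, so $I(P;W_j)\le rH/k$. Hence $t_jI(P;W_j)\le m_{j+1}rH/k=J$.

\medskip\noindent\emph{The decoder.} Write $e_i=\card{Z(i)-U(i)}$, so that $\sum_i\nu(i)\E e_i\le\eta k$. Call $i$ \emph{noisy} if $\Pr[e_i>\Delta]>1/16$, and \emph{quiet} otherwise. This classification is not random. Let $\hat f(i)$ be the median of the $r$ copies of $Z(i)$. Set $g_j(i)=\min\{\Gamma_j(\hat f(i)),\theta\}$ if $i$ is quiet, and $g_j(i)=0$ if $i$ is noisy.

If $i$ is noisy, then $\E e_i\ge\Delta/16$. The expected error at $i$ is therefore at most
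\begin{equation}\label{eq:noisy}
\E f_P(i)\le K=\frac{\Delta}{8k}\le\frac{2\E e_i}{k}.
\end{equation}

Now let $i$ be quiet. Fix $z\ge\Delta$ and put $q=\Pr[e_i>z]\le1/16$. The $k$ variables $\Pr[e_i>z\mid P_l]-q$ are the projections of $\one[e_i>z]-q$ onto mutually orthogonal subspaces, and they have equal variances. By Bessel's inequality, each variance is at most $q/k$. Chebyshev's inequality gives
$$\Pr_P\Big[\Pr[e_i>z\mid P]>1/8\Big]\le\frac{256}{k}\Pr[e_i>z].$$
Let $a_P$ be the least $z\ge\Delta$ with $\Pr[e_i>z\mid P]\le1/8$. The left side above equals $\Pr[a_P>z]$. Integrating over $z\ge\Delta$,
\begin{equation}\label{eq:quantile}
\E[a_P-\Delta]\le\frac{256\E e_i}{k}.
\end{equation}

Condition on $P$. We have $0\le U(i)-f_P(i)\le\sum_{l\ge2}f_{P_l}(i)$, and this sum has mean at most $kK=\Delta/8$. So it exceeds $\Delta$ with probability at most $1/8$. Thus each copy satisfies $\card{Z(i)-f_P(i)}\le\Delta+a_P$ with probability at least $3/4$. By Hoeffding's inequality, except with probability $e^{-r/8}\le\eta/\theta$,
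$$\big\vert\hat f(i)-f_P(i)\big\vert\le2\Delta+(a_P-\Delta).$$
Recall that $\Gamma_j$ is $1$-Lipschitz and vanishes below $m_j$, and note that $2\Delta\le m_j/2$. Hence the last inequality implies
$$\card{g_j(i)-\Gamma_j(f_P(i))}\le2\Delta\cdot\one[f_P(i)\ge m_j/2]+(a_P-\Delta).$$
In the exceptional event the error is at most $\theta$, which adds at most $\eta$ to its expectation.

\medskip\noindent\emph{Summing the errors.} Combining these bounds with (\ref{eq:noisy}) and (\ref{eq:quantile}), and averaging over $i\sim\nu$,
$$\E\norm{g_j-\Gamma_j(f_P)}_\nu\le257\eta+2\eps m_j\Pr_{P,\,i\sim\nu}[f_P(i)\ge m_j/2].$$
Since $K\ge2$, we have $\sum_{j\ge1}m_j\one[m_j\le2z]\le4z$ for all $z\ge0$. As $\nu(f_P)\le1$, the sum over all layers is at most $257L\eta+8\eps=265\eps$. This proves (\ref{eq:message}).
\end{proof}

\subsection{Designing the survey}

A \emph{test} is a vector $u\in[0,1]^\X$. All distributions on tests below have finite support. We first pass from a random target to every target, by setting aside a small part $\phi$ of the population.

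\begin{lemma}\label{lem:game}
Let $(\nu,\omega)$ be admissible. There are $\phi\in[0,1]^\X$ with $\nu(\phi)\le1/K$ and distributions $\Pi_0,\dots,\Pi_{L-1}$ on tests with the following property. For every $P\in\cP$ there are distributions $\rho_{P,j}$ on tests such that
$$\Big\Vert(1-\phi)f_P-\sum_jt_j\E_{u\sim\rho_{P,j}}u\Big\Vert_\nu\le540\eps\qquad\text{and}\qquad\sum_jt_j\,\KL(\rho_{P,j}\|\Pi_j)\le540LJ .$$
\end{lemma}

\begin{proof}
Consider a game in which an adversary picks $P\in\cP$. Our move consists of a set $A$ with $\nu(A)\le1/K$, together with distributions $\tilde\Pi_j$ and $\tilde\rho_{P,j}$ on $\cP$, for all $j$ and $P$, with finite relative entropies. Our loss is
$$\sum_j\left(\E_{P'\sim\tilde\rho_{P,j}}\norm{\one_{\X\setminus A}\big(\Gamma_j(f_P)-\Gamma_j(f_{P'})\big)}_\nu+\frac{\eps\,t_j}{LJ}\,\KL(\tilde\rho_{P,j}\|\tilde\Pi_j)\right).$$

Suppose the adversary plays a distribution $\pi$. Take $A=\set{i:\E_\pi f_P(i)>K}$, so that $\nu(A)\le1/K$ by Markov's inequality. Apply Lemma~\ref{lem:describe} to the admissible pair $(\nu,\omega\one_{\X\setminus A})$. Let $\tilde\Pi_j=\pi$, and let $\tilde\rho_{P,j}$ be the law of $P'_j$ given $P$, or $\pi$ if $\pi(P)=0$. The average of the relative entropies is $I(P;P_j')$, so our expected loss is at most $531\eps$.

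The adversary has finitely many moves. By the minimax theorem, some finite mixture of our moves has expected loss at most $540\eps$ against every $P$. Let $\phi=\E\one_A$ under this mixture. To sample from $\Pi_j$, draw a move, draw $P'\sim\tilde\Pi_j$, and output the test $\one_{\X\setminus A}\Gamma_j(f_{P'})/t_j$. Define $\rho_{P,j}$ in the same way from $\tilde\rho_{P,j}$. The first inequality follows from $f_P=\sum_j\Gamma_j(f_P)$ and convexity of the norm. The second follows from convexity of $\KL$ and data processing.
\end{proof}

Next we repeat the construction on the part that was set aside.

\begin{lemma}\label{lem:design}
There are a probability distribution $\mu$ on $\X$ and $L^2$ indices $\beta$, each with a height $T_\beta\le L\theta$ and a distribution $\Pi_\beta$ on tests, with the following property. For every $P\in\cP$ there are distributions $\rho_{P,\beta}$ on tests such that
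\begin{equation}\label{eq:design}
\Big\Vert P-\mu\sum_\beta T_\beta\E_{u\sim\rho_{P,\beta}}u\Big\Vert_1\le541\alpha\qquad\text{and}\qquad\sum_\beta T_\beta\,\KL(\rho_{P,\beta}\|\Pi_\beta)\le540L^3J .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu_0=\max_PP$ and $\omega_0=\one_\X$. For $l=0,\dots,L-1$, put $\theta_l=\mu_0(\omega_l)$ and $\nu_l=\omega_l\mu_0/\theta_l$. If $\theta_l=0$, let $\nu_l$ be any distribution. The pair $(\nu_l,\omega_l)$ is admissible, because $\omega_lP\le\omega_l\mu_0=\theta_l\nu_l$ and $\theta_l\le\theta$. Apply Lemma~\ref{lem:game} to it, obtaining $\phi_l$, and set $\omega_{l+1}=\omega_l\phi_l$. Then $\mu_0(\omega_{l+1})=\theta_l\nu_l(\phi_l)\le\theta_l/K$. Consequently,
$$P=\sum_{l<L}(1-\phi_l)\omega_lP+\omega_LP,\qquad\norm{\omega_LP}_1\le\theta/K^L\le\alpha .$$

Let $\mu=\frac1L\sum_l\nu_l$. For $\beta=(l,j)$, put $T_\beta=Lt_j$. Take the distributions of round $l$ and layer $j$, and replace each test $u$ by $u'=u\nu_l/(L\mu)$. This is again a test, and $T_\beta\,\mu u'=t_j\nu_lu$. So the $l$-th term of the sum above is approximated to within $540\eps$, and the total error is at most $540L\eps+\alpha=541\alpha$. Each of the $L$ rounds contributes at most $L\cdot540LJ$ to the second sum in (\ref{eq:design}).
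\end{proof}

\subsection{From the survey to a predictor}\label{sec:alg}

Let $\Lambda$ be the set of multiples of $1/\lceil1/\alpha\rceil$ in $[0,1]$. Let $\Pi$ be the distribution on pairs $(u,\sigma)$ in which $\beta$ is uniform, $u\sim\Pi_\beta$, and $\sigma:\Lambda\to\set{\pm1}$ is independent and uniform. The following algorithm uses $O(n\log n)$ labels. It chooses whom to label without looking at any outcome.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
{\bf Algorithm 1} -- Learning a multicalibrated predictor from a survey
\begin{itemize}
\item For each $i$ with $n\mu(i)\ge1$, average $\lceil2n\mu(i)\ln(20n)\rceil$ labels of $i$. Take the interval of length $(n\mu(i))^{-1/2}$ centered at the average, intersect it with $[0,1]$, and round its endpoints outward to $\Lambda$. Call the result $[v_i^-,v_i^+]$. For all other $i$, let $[v_i^-,v_i^+]=[0,1]$.
\item For $t=1,\dots,n$:\\[2pt]
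$\circ$~Let $w_t(u,\sigma)=\exp\big(\alpha\sum_{s<t}Y_s(u,\sigma)-2\alpha^2t\,\mu(u)\big)$.\\[2pt]
$\circ$~For each $i$, let $F_i(v)=\E_\Pi[w_t(u,\sigma)u(i)\sigma(v)]$, and define a distribution $\xi_t(i)$ on $\Lambda$:
\begin{itemize}
\item if $F_i(v_i^-)\le0$, put all mass on $v_i^-$;
\item otherwise, if $F_i(v_i^+)\ge0$, put all mass on $v_i^+$;
\item otherwise, mix two adjacent grid points of $[v_i^-,v_i^+]$ so that $F_i$ has mean zero.
\end{itemize}
$\circ$~Draw $i_t\sim\mu$, a label $o_t$ of $i_t$, and $v_t\sim\xi_t(i_t)$. Let $Y_t(u,\sigma)=u(i_t)\sigma(v_t)(o_t-v_t)$.
\item Independently for each $i$, draw $x_i$ from $\frac1n\sum_t\xi_t(i)$. Output $x$.
\end{itemize}
}}
\end{center}

\begin{proofof}{Theorem~\ref{thm:survey}}
At most $n$ individuals have $n\mu(i)\ge1$. By Hoeffding's inequality, with probability at least $9/10$ every interval contains its $p_i^*$. Fix intervals with this property. Their lengths satisfy $\lambda_i\le(n\mu(i))^{-1/2}+2\alpha$.

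Let $b_t(u,\sigma)$ be the mean of $Y_t(u,\sigma)$ given the earlier steps, and let
$$b(u,\sigma)=\sum_i\mu(i)u(i)\sigma(x_i)(p_i^*-x_i).$$
Write $\alpha nb-11\alpha^2n\mu(u)=X_1+X_2+X_3$, where
\begin{align*}
X_1&=\alpha\textstyle\sum_tY_t-2\alpha^2n\mu(u),\\
X_2&=\alpha\textstyle\sum_t(b_t-Y_t)-\alpha^2n\mu(u),\\
X_3&=\alpha nb-\alpha\textstyle\sum_tb_t-8\alpha^2n\mu(u).
\end{align*}
We claim that each of $e^{X_1},e^{X_2},e^{X_3}$ has mean at most $1$, over both the run and $(u,\sigma)\sim\Pi$. Since $e^z\le1+z+z^2$ for $\card z\le1$, we have, conditionally on the earlier steps,
\begin{equation}\label{eq:mgf}
\E e^{\pm\alpha Y_t}\le1\pm\alpha b_t+\alpha^2\mu(u).
\end{equation}

For $X_1$, observe that every $i$ satisfies
$$\E_{v\sim\xi_t(i)}[F_i(v)(p_i^*-v)]\le\alpha\E_\Pi[w_tu(i)].$$
In the first two cases of the algorithm, the left side is nonpositive. In the third, $F_i(v)$ has mean zero and $v$ varies by at most $\alpha$. Averaging over $i\sim\mu$ gives $\E_\Pi[w_tb_t]\le\alpha\E_\Pi[w_t\mu(u)]$. Let $M_t=\E_\Pi[w_te^{\alpha Y_t}]$ and $M_0=1$. By (\ref{eq:mgf}), the conditional mean of $M_t$ is at most
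$$\E_\Pi\big[w_t(1+2\alpha^2\mu(u))\big]\le\E_\Pi\big[w_te^{2\alpha^2\mu(u)}\big]=M_{t-1}.$$
Hence $\E e^{X_1}=\E M_n\le1$.

For $X_2$, the claim follows by applying (\ref{eq:mgf}) with the minus sign at each step.

For $X_3$, condition on everything before the final draws. Then $\alpha nb$ is a sum of independent terms, with total mean $\alpha\sum_tb_t$. The $i$-th term has absolute value at most $c_i=\alpha n\mu(i)u(i)\lambda_i$. After centering, the logarithm of its exponential moment is at most $\min\set{2c_i,c_i^2/2}$. If $\lambda_i\le4\alpha$, the first bound is at most $8\alpha^2n\mu(i)u(i)$. Otherwise $\lambda_i\le2(n\mu(i))^{-1/2}$, and the second bound is at most $2\alpha^2n\mu(i)u(i)$. Summing over $i$ proves the claim.

By convexity, $\E e^{(X_1+X_2+X_3)/3}\le1$. So with probability at least $9/10$ over the run, we have $\E_\Pi e^{(X_1+X_2+X_3)/3}\le10$. In that event, the Donsker--Varadhan inequality gives, for all $P$, $\beta$ and $\sigma$ at once,
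$$\E_{u\sim\rho_{P,\beta}}b(u,\sigma)\le11\alpha\E_{u\sim\rho_{P,\beta}}\mu(u)+\frac3{\alpha n}\Big(\KL(\rho_{P,\beta}\|\Pi_\beta)+\ln\big(10L^22^{\card\Lambda}\big)\Big).$$
Multiply by $T_\beta$, sum over $\beta$, and apply (\ref{eq:design}). Maximizing over $\sigma$, we obtain
$$\err_P(x)\le541\alpha+11\alpha(1+541\alpha)+\frac3{\alpha n}\Big(540L^3J+L^3\theta\ln\big(10L^22^{\card\Lambda}\big)\Big).$$
The last parenthesis is $O(K^2L^4rH/\alpha+L^4\theta/\alpha)=O(\alpha^2n)$. Therefore $\err_P(x)=O(\alpha)$.
\end{proofof}

\subsection{Runtime analysis}

We count arithmetic operations on real numbers, including exponentials and logarithms.

\begin{claim}\label{claim:time}
The survey of Theorem~\ref{thm:survey} can be constructed and run in time polynomial in $N$, $\card\cP$ and $n$. The value of $H$ need not be known.
\end{claim}

\begin{proof}
The only step that is not explicit is the solution of the game in Lemma~\ref{lem:game}. Given $\pi$, the set $A$ is explicit. Minimizing the expected loss over $\tilde\Pi_j$ and $\tilde\rho_{P,j}$ is a rate--distortion problem on $\card\cP$ symbols. This is a convex program, which can be solved to additive error $\eps$ in polynomial time.

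We may assume that each of the $L$ terms of the loss is at most $2$, since otherwise we can replace $\tilde\rho_{P,j}$ by $\tilde\Pi_j$. Running multiplicative weights for the adversary \cite{FS} for $O(L^2\log(2\card\cP)/\eps^2)$ rounds then gives a mixture with loss at most $540\eps$. In particular, there are polynomially many tests.

For fixed $u$, the weight $w_t(u,\sigma)$ factors over the coordinates of $\sigma$. So $F_i$ can be computed in polynomial time. Finally, we can try $H=1,2,4,\dots$ until (\ref{eq:design}) holds. This uses no labels, and (\ref{eq:design}) is the only consequence of the choice of $H$ that Section~\ref{sec:alg} needs.
\end{proof}

\section{Multicalibration and capacity}\label{sec:capacity}

\subsection{Multicalibration from small capacity}

We now bound the envelope and the coalition entropy by the capacity. Fix $\eps\in(0,1/56)$ and put $B=1+\sB(\eps)$. A largest separated set is a net. Rescaling it gives a set $\cG\subseteq[-1,1]^\X$ with $\card\cG\le e^B$, such that every $g\in[-1,1]^\X$ is within $2\eps$ of $\cG$ in $\norm{\cdot}_\cP$.

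First we show that the envelope becomes small after trimming a little mass from each target.

\begin{lemma}\label{lem:envelope}
Let $\theta=2\lceil2B/\eps^2\rceil$. There is a vector $\mu_0\ge0$ with $\norm{\mu_0}_1\le\theta$ and $\norm{(P-\mu_0)_+}_1\le6\eps$ for all $P\in\cP$.
\end{lemma}

\begin{proof}
The quantity $\norm{(P-\mu_0)_+}_1$ is convex in $\mu_0$. By the minimax theorem, it suffices to meet the bound on average under each distribution $\pi$ on $\cP$. Take $\mu_0=\theta\E_\pi P$ and $A_P=\set{i:P(i)>\mu_0(i)}$. We will show that $a=\E_\pi P(A_P)$ is at most $6\eps$. By Markov's inequality, $\Pr_\pi[i\in A_P]\le1/\theta$ for each $i$.

Let $k=\theta/2$. Draw independent $P_1,\dots,P_k\sim\pi$ and independent uniform signs $\sigma_l$. Let $A_l'$ be the part of $A_{P_l}$ outside the other $k-1$ sets. Then $\E P_l(A_l')\ge a(1-k/\theta)=a/2$. The vector $g=\sum_l\sigma_l\one_{A_l'}$ lies in $[-1,1]^\X$. Replacing it by a nearby member of $\cG$ and using Massart's inequality,
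$$\frac{ka}2\le\E\sum_l\sigma_lP_l(g)\le2\eps k+\E\max_{g'\in\cG}\sum_l\sigma_lP_l(g')\le2\eps k+\sqrt{2kB}\le3\eps k .$$
So $a\le6\eps$.
\end{proof}

\begin{lemma}\label{lem:dual}
Let $\mu_0$ satisfy the conclusion of Lemma~\ref{lem:envelope}, and let $\cP'=\set{\min(P,\mu_0):P\in\cP}$. The coalition entropy of $\cP'$ at accuracy $\eta=56\eps$ is $O(B\log\theta/\eps^2)$.
\end{lemma}

\begin{proof}
Let $\cK$ be the convex hull of $\cP'$. It suffices to find a small $\eta$-net of $\cK$ in $\ell_1$, since multiplying the net by $k$ gives a list that approximates every sum of $k$ targets. Note that every $g\in[-1,1]^\X$ has some $g'\in\cG$ with $\card{R(g-g')}\le2\eps+2\cdot6\eps=\eta/4$ for all $R\in\cK$.

Define $\Psi(R)=\sum_iR(i)\ln(R(i)/\mu_0(i))$. On $\cK$ we have $\Psi\le0$, because $R\le\mu_0$. We also have $\Psi\ge-1-\ln\theta$ by the log-sum inequality. Moreover, $\Psi$ is $1$-strongly convex on $\cK$ with respect to $\ell_1$, since $\sum_iz_i^2/R(i)\ge\norm z_1^2$ when $\norm R_1\le1$.

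Given $R\in\cK$, start with $\cK_0=\cK$, and let $R_t$ be the minimizer of $\Psi$ on $\cK_t$. Stop if $\norm{R-R_t}_1\le\eta$. Otherwise, approximating the sign of $R-R_t$ gives some $g_t\in\cG$ with $R(g_t)-R_t(g_t)\ge\eta/2$. Set
$$\cK_{t+1}=\set{R'\in\cK_t:R'(g_t)-R_t(g_t)\ge\eta/2}.$$
This convex set still contains $R$, and $\norm{R_{t+1}-R_t}_1\ge\eta/2$. By strong convexity, $\Psi(R_{t+1})\ge\Psi(R_t)+\eta^2/8$. So we stop within $T=8(1+\ln\theta)/\eta^2$ steps. The final point is determined by the sequence $g_0,g_1,\dots$, so it takes at most $(T+1)e^{BT}$ values. These values form the net.
\end{proof}

\begin{proofof}{the upper bound in Theorem~\ref{res:main}}
Put $\alpha_1=\alpha/(2C_0)$, $L=\lceil4/\delta\rceil$ and $\eps=c\delta^2\alpha$. Choose $c$ small enough that $56\eps\le\alpha_1/L^2$. Take $\theta$ and $\cP'$ from the two lemmas. The family $\cP'$ has envelope at most $\theta=O(B/\eps^2)$.

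Apply Theorem~\ref{thm:survey} to $\cP'$ with accuracy $\alpha_1$, with $H=O(B\log\theta/\eps^2)$, and with $K=\lceil(\theta/\alpha_1)^{1/L}\rceil$. By (\ref{eq:facts}), the output has error at most $C_0\alpha_1+6\eps\le\alpha$ on every $P\in\cP$. Since $K^2\le4(\theta/\alpha_1)^{\delta/2}$, the number of labels is at most
$$B^{1+\delta/2}\log^3(2B)\cdot(\alpha\delta)^{-O(1)}\le B^{1+\delta}\cdot(\alpha\delta)^{-O(1)}.$$

For the running time, note that $B=O(N\log(1/\eps))$. We can find $\mu_0$ without knowing $B$, by a linear program that minimizes $\norm{\mu_0}_1$ subject to the constraints of Lemma~\ref{lem:envelope}. We then use $\max\set{1,\norm{\mu_0}_1}$ in place of $\theta$ and apply Claim~\ref{claim:time}.
\end{proofof}

\subsection{Small capacity from multicalibration}

\begin{proofof}{the lower bound in Theorem~\ref{res:main}}
Take $M=2^{\sB(2\alpha)}$ vectors with pairwise $\norm{\cdot}_\cP$-distances above $2\alpha$, and choose $p^*$ uniformly among them. By (\ref{eq:facts}), a predictor is $\alpha$-multicalibrated for at most one of these vectors. Once its coins are fixed, a learner that uses $q$ labels has at most $2^q$ possible outputs. It therefore succeeds with probability at most $2^q/M$. This forces $q\ge\log_2M-1$.
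\end{proofof}

\subsection{The exponent must exceed one}

In the following construction, each group has pieces at several levels of rarity. A description of the group means can ignore one piece of each group, but a learner has to identify at least one piece.

\begin{proofof}{Theorem~\ref{res:gap}}
Fix $L=\lceil6/\eps\rceil\le7/\eps$, and let the integer $K$ tend to infinity. Implicit constants may depend on $L$. Put $n=K^{L+1}$. For $1\le j\le L+1$, put $q_j=K^{-j}$ and $d_j=nq_j$, so that $d_{L+1}=1$.

The population consists of disjoint regions $\X_1,\dots,\X_L$, each with $n^5$ individuals. Individuals in $\X_j$ have weight proportional to $1/q_j$. For each $j\le L$ and each string $a\in\set{0,1}^{d_j}$, let $S_a$ contain each member of $\X_j$ independently with probability $q_j$. For $w\in\set{0,1}^{d_1}$, the group $S^w$ is the union of the $L$ \emph{pieces} $S_a$, where $a$ ranges over the prefixes of $w$ of lengths $d_1,\dots,d_L$. With probability $1-o(1)$, the following hold for every $j\le L$.
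\begin{enumerate}[(a)]
\item Uniformly over distinct $a,a'\in\set{0,1}^{d_j}$, the sets $S_a$ and $S_a\cap S_{a'}$ have densities $(1+o(1))q_j$ and $(1+o(1))q_j^2$ in $\X_j$.
\item Let $Y\subseteq T\subseteq\X_j$ with $\card T\le n$, and suppose that $\pi_j(Y,T):=q_j^{\card Y}(1-q_j)^{\card{T\setminus Y}}$ is at least $2^{-d_j/4}$. Then, among the extensions $a\in\set{0,1}^{d_j}$ of any given string of length $d_{j+1}$, the fraction with $S_a\cap T=Y$ is at least $(1-1/K)\pi_j(Y,T)$.
\end{enumerate}
Both follow from Chernoff bounds and a union bound over $e^{O(n\log n)}$ events. The relevant expected counts are at least $n^3$ in (a), and at least $2^{d_j/4}\ge2^{K/4}$ in (b). Fix sets with these properties. Each piece has a $(1+o(1))/L$ share of its group.

\medskip\noindent\emph{The capacity is $O(K^L)$.} Fix $p\in[0,1]^\X$. Call $a\in\set{0,1}^{d_j}$ \emph{deviant} if the means of $p$ on $S_a$ and on $\X_j$ differ by more than $1/L$. This difference is the inner product of $p$ with $\chi_a=\card{\X_j}\one_{S_a}/\card{S_a}-1$, under the uniform measure on $\X_j$. By (a), the $\chi_a$ have squared norms at most $2/q_j$ and pairwise inner products $o(1)$. If $t$ strings of length $d_j$ are deviant, then Cauchy--Schwarz gives $t^2/L^2\le2t/q_j+o(t^2)$. So $t=O(K^j)$.

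Describe $p$ by listing every deviant string that is a proper prefix of another deviant string. Also record the means of $p$ on the listed pieces and on the $L$ regions, rounded down to multiples of $1/L$. There are $O(K^{j-1})$ listed strings of length $d_j$, so the description has $O(\sum_jK^{j-1}d_j)=O(K^L)$ bits.

Suppose $p$ and $p'$ have the same description, and consider a group $S^w$. Set aside the longest prefix of $w$ that is deviant for $p$, and the longest that is deviant for $p'$, if they exist. Each remaining prefix is either listed or deviant for neither vector. On its piece, the means of $p$ and $p'$ differ by at most $3/L$. So their means on $S^w$ differ by at most $(5+o(1))/L\le\eps$. Hence $\sB(\eps)=O(K^L)$. On the other hand, groups with different prefixes of length $d_L=K$ are nearly disjoint by (a), so their indicators show that $\sB(\eps)\ge K$.

\medskip\noindent\emph{Learning takes $\Omega(n/\log n)$ labels.} Let $p^*=\one_{S^w}$ for a uniformly random $w$. A $1/4$-multicalibrated predictor has mean at least $3/4$ on $S^w$. It has mean at most $1/4+o(1)$ on every $S^{w'}$ whose first bit differs from that of $w$. So it reveals the first bit of $w$.

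Consider a learner that uses $Q\le c'n/\ln n$ labels, for a small constant $c'>0$. The labels are deterministic, so we may assume that no individual is labeled twice. In an \emph{ideal} run, each label in $\X_j$ is instead an independent Bernoulli variable with mean $q_j$. Let $T_j$ be the set labeled in $\X_j$, and let $Y_j\subseteq T_j$ be the set labeled $1$. By Markov's inequality, with probability at least $0.9$ an ideal run has $\card{Y_j}\le10LQq_j$ for all $j$. For such a transcript,
$$\pi_j(Y_j,T_j)\ge n^{-10LQq_j}e^{-2Qq_j}\ge2^{-d_j/4}.$$

Fix the learner's coins and the first bit of $w$. Reveal the prefixes of $w$ from shortest to longest, applying (b) each time. This shows that such a transcript has real probability at least $(1-1/K)^L$ times its ideal probability. So for either value of the first bit, the real run is within total variation distance $0.1+o(1)$ of the ideal run. The learner guesses that bit with probability at most $0.6+o(1)<2/3$.

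Therefore $\sQ(1/4)=\Omega(K^{L+1}/\log K)$. For large $K$ this exceeds $\sB(\eps)^{1+1/(2L)}\ge\sB(\eps)^{1+\eps/14}$.
\end{proofof}

\section{Protecting small groups on every population}\label{sec:worst}

Formally, $\ch(\C)$ is the largest $h$ for which there are $S_1,\dots,S_h\in\C$ and members $i_a\in S_a$ with $i_a\notin S_b$ for all $b<a$. The parameter $\nr(\C)$ is defined in the same way with $b\ne a$ in place of $b<a$.

\subsection{Upper bounds}

Fix a population $\D$, and discard the groups whose mass is zero or less than $\gamma$. Let
$$d=\min\set{\ch(\C),\ \nr(\C)\cdot(1+\log_2(1/\gamma))},$$
where $d=\ch(\C)$ if $\gamma=0$. Give each group the \emph{level} $\ell(S)=\lfloor\log_2(1/\D(S))\rfloor$ and the target $P_S=2^{\ell(S)}\D\one_S$. This target is a multiple of $\D_S$, and $\err_{\D_S}\le2\,\err_{P_S}$.

\begin{lemma}\label{lem:lift}
The vector $\max_SP_S$ is the maximum of at most $d$ of the targets $P_S$. Hence the family $\set{P_S}$ has envelope at most $d$. Its coalition entropy satisfies $\sH(\eta)=O(d\log(2d/\eta))$ for $\eta\in(0,1)$.
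\end{lemma}

\begin{proof}
Lift each group to the set $\hat S=S\times\set{0,\dots,\ell(S)}$. Give the point $(i,0)$ weight $\D(i)$, and give $(i,\ell)$ weight $2^{\ell-1}\D(i)$ for $\ell\ge1$. Unions of lifted sets then correspond to maxima of targets. The weight of the symmetric difference of two unions is the $\ell_1$ distance between the two maxima.

Suppose each of $\hat S_1,\dots,\hat S_m$ has a point $(i_a,\ell_a)$ that lies in none of the others. Then $i_a\notin S_b$ whenever $b\ne a$ and $\ell(S_b)\ge\ell(S_a)$. Ordering the groups by decreasing level shows that $m\le\ch(\C)$. Also, each level holds at most $\nr(\C)$ of the groups. So $m\le d$.

It follows that a minimal subfamily covering all the lifted sets has at most $d$ members. It also follows that the class of unions of lifted sets has VC dimension at most $d$, because each point of a shattered set lies in a lifted set that avoids the other points. The total weight of the lifted sets is at most $d$. By Haussler's bound with $\zeta=\eta/d$, the maxima of targets have an $\eta$-net of size at most $e(d+1)(2ed/\eta)^d$. This net serves as the list for every $k$.
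\end{proof}

Now apply Theorem~\ref{thm:survey} with $K=2$, $\theta=d$, accuracy $\alpha/(4C_0)$, and $L=O(\log(2d/\alpha))$. The resulting survey has $\tilde O(d/\alpha^3)$ labels. This proves the upper bounds in Theorems~\ref{res:chain} and~\ref{res:tri}.

\subsection{Lower bounds}

Take a chain of length $h$, and let $\D$ be supported on $i_1,\dots,i_h$ with $\D(i_a)$ proportional to $4^a$. Within the support, $S_a$ contains $i_a$ and possibly some $i_b$ with $b<a$. So $i_a$ carries more than $3/4$ of the mass of $S_a$. The $2^h$ Boolean vectors on the support are therefore pairwise $1/2$-distinguishable, and $\sQ(1/4)\ge h-1$.

Every group in this chain has mass at least $4^{-h}$. Taking $h=\lfloor\log_4(1/\gamma)\rfloor$ gives the lower bound in Theorem~\ref{res:tri}(ii). For (iii), take $\lfloor1/\gamma\rfloor$ groups that each have a member outside the others, and let $\D$ be uniform on those members. This completes the proof of Theorem~\ref{res:tri}.

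It remains to prove the last assertion of Theorem~\ref{res:chain}. We adapt the staircase construction of \cite{CLNR} to learners that choose their labels.

\begin{proofof}{the last assertion of Theorem~\ref{res:chain}}
Let $M=2^\ell$ be the largest power of two with $2(2\ell+3)\alpha\le1/(80M)$. Then $M=\Theta(1/(\alpha\log(1/\alpha)))$. A \emph{block} is the set $\set{0,\dots,M-1}$ with the uniform distribution and
$$p_i^*=\frac14+\frac{2i+z_i}{4M},$$
where the $z_i$ are independent uniform bits. Note that $p^*$ is increasing.

For each scale $a\in\set{0,\dots,\ell}$, choose $R=O(\ell^3)$ sign functions $g_{a,1},\dots,g_{a,R}$ that are constant on the dyadic intervals of length $2^a$. We require that distinct intervals $I,I'$ of that length satisfy
$$\Big\vert\frac1R\sum_sg_{a,s}(I)g_{a,s}(I')\Big\vert\le\frac1{4(\ell+1)}.$$
Random signs achieve this by Hoeffding's inequality. The groups are the $O(\ell^4)$ nonempty sets of the form $\set{g_{a,s}=1}$ or $\set{g_{a,s}=-1}$.

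For each $v$, the set $\set{i:p_i^*\le v}$ is a disjoint union of dyadic intervals $I_a(v)$, with at most one at each scale. Summing over the scales that occur, define
$$\psi(i,v)=1-\frac2R\sum_a\sum_sg_{a,s}(I_a(v))\,g_{a,s}(i).$$
This is within $1/2$ of $1-2\cdot\one[p_i^*\le v]$, so $\psi(i,v)(p_i^*-v)\ge\card{p_i^*-v}/2$. If $x$ is $\alpha$-multicalibrated, then expanding $\psi$ term by term gives $\E_i[\psi(i,x_i)(p_i^*-x_i)]\le(2\ell+3)\alpha$. Hence $\E_i\card{p_i^*-x_i}\le1/(80M)$. Rounding each $x_i$ to the nearer candidate for $p_i^*$ then recovers at least $9/10$ of the bits $z_i$.

Now take $W=\Theta(h/\ell^4)$ disjoint blocks with independent bits, so that there are at most $h$ groups in all. A learner that succeeds with probability $2/3$ gets at most a $0.4$ fraction of the $WM$ bits wrong, in expectation. By Fano's inequality, its transcript carries $\Omega(WM)$ nats of information about them. Whichever individual it labels, the two candidate means lie in $[1/4,3/4]$ and differ by $1/(4M)$. So each label carries $O(1/M^2)$ nats. The learner needs $\Omega(WM^3)=\Omega\big(h/(\alpha^3\log^7(1/\alpha))\big)$ labels.
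\end{proofof}

\subsection{The complexity of multicalibrated predictors}

We finish by running the potential argument of \cite{HKRR} with individuals weighted by the envelope instead of by the population.

\begin{proofof}{Theorem~\ref{res:ckt}}
Let $\mu_0=\max_SP_S$. Maintain a vector $y\in[0,1]^\X$, initially zero, and let $x$ be $y$ rounded down to multiples of $\alpha/4$. By Lemma~\ref{lem:lift}, the potential $\sum_i\mu_0(i)(p_i^*-y_i)^2$ starts at no more than $d$.

Suppose $\err_{P_S}(x)>\alpha/2$ for some $S$. Then some sign function $\sigma$ has $\sum_iP_S(i)\sigma(x_i)(p_i^*-y_i)>\alpha/4$. For each $i$ in the support of $P_S$, add $\frac\alpha4\sigma(x_i)P_S(i)/\mu_0(i)$ to $y_i$ and clip the result to $[0,1]$. The potential drops by at least
$$2\cdot\frac\alpha4\cdot\frac\alpha4-\frac{\alpha^2}{16}\sum_i\frac{P_S(i)^2}{\mu_0(i)}\ge\frac{\alpha^2}{16}.$$
So after at most $16d/\alpha^2$ updates, $x$ is $\alpha$-multicalibrated on the groups.

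To evaluate $x_i$, replay the updates. For $i\in S$, the ratio $P_S(i)/\mu_0(i)$ equals $2^{\ell(S)}/\max_{S'\ni i}2^{\ell(S')}$, where the maximum can be taken over the at most $d$ groups from Lemma~\ref{lem:lift}. We compute this maximum once. Each update then takes one membership test, and $O(1/\alpha)$ further operations to look up $\sigma(x_i)$.
\end{proofof}

\end{document}
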